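# A necessary and sufficient condition for pathwise concentration of Bayesian beliefs

Claude

*Autonomous unpublished manuscript*

Fudenberg, Lanzani, and Strack (2023) proved that, with finitely many outcomes, posteriors concentrate exponentially fast on the approximate likelihood maximizers along every sample path. They asked which priors have this property when outcomes are infinite. We give a growth condition on the prior that is sufficient in every model, and necessary whenever likelihood ratios are bounded or locally bounded. Neither direction restricts the dimension or entropy of the model. In the locally bounded case, failure of the condition implies that at every large sample size some data set gives the approximate maximizers exponentially small probability, and we find the best constant in this converse. With bounded likelihood ratios, the condition is also equivalent to Berk's (1966) conclusion holding uniformly over the true distribution.

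**Keywords.** Misspecified learning, Bayesian consistency, prior mass conditions.

**JEL classification.** C11, D83.

## 1. Introduction

In many models of learning the data depend on the learner's own behavior, so the analyst needs bounds on beliefs that hold for all data sets. Diaconis and Freedman (1990) obtained such a bound for full-support priors over finitely many outcomes. Fudenberg, Lanzani, and Strack (2023), henceforth FLS, removed the full-support assumption. They also showed that their theorem can fail with infinitely many outcomes, and left open which restrictions on the prior restore it.

Theorem 1 answers this question for every model with locally bounded likelihood ratios. This class contains all models, parametric or not, in which one observation is boundedly informative. It also contains unbounded models such as the normal location family. The answer is a condition we call *controlled growth*: the prior mass of the parameters whose average log-likelihood is within $r$ of the maximum grows at most exponentially in $r$, uniformly over empirical distributions. If the condition holds, so does the FLS bound at all large sample sizes. If it fails, the worst-case posterior probability of the approximate maximizers goes to zero exponentially fast. No intermediate behavior is possible.

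Sufficiency is elementary and needs no bound on likelihood ratios. It yields the FLS theorem as a special case, with a formula for the constant (Proposition 1). Our main contribution is the converse. When likelihood ratios are bounded, its proof also shows that our constant is optimal up to a rescaling of the tolerance and a power that is independent of the number of outcomes (Proposition 2).

Theorem 2 gives further equivalences for bounded likelihood ratios. Section 5 considers unbounded ones. It characterizes the priors that work in the geometric model that led FLS to their question, and shows that the converse is false if local boundedness is simply dropped.

### 1.1 *The importance of a converse*

Prior mass conditions are familiar as sufficient conditions. Ratios of masses like ours appear in Ghosal, Ghosh, and van der Vaart (2000). They also appear in the analyses of McSherry and Talwar's (2007) exponential mechanism by Bassily, Smith, and Thakurta (2014) and Wang, Lei, and Fienberg (2016).

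Necessity is less clear, because $t$ observations can only produce frequencies that are multiples of $1/t$. The empirical distributions at which the prior is thin might all require samples so large that the data overwhelm the prior. Example 3 shows that this can happen, and Theorem 1 shows that it cannot happen in a locally bounded model.

The converse also saves work in applications. With bounded likelihood ratios, it suffices to verify convergence along each path separately. Uniformity and an exponential rate then follow.

### 1.2 *The importance of allowing rich models*

Positive prior mass near the best parameter for one true distribution does not imply consistency (Barron, Schervish, and Wasserman (1999), Grünwald and Langford (2007)). The usual remedies are entropy or testing conditions (Kleijn and van der Vaart (2006)) and tempered likelihoods (Zhang (2006)). Theorem 2 shows that with bounded likelihood ratios neither is needed if the prior mass is bounded below uniformly over distributions.

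The closest arguments come from private learning. Beimel, Nissim, and Stemmer (2013) characterize private learnability of a concept class by the existence of a "probabilistic representation," which is a uniform mass condition. The last step of our Lemma 2, from accuracy to prior mass, follows their idea. Building on Shalev-Shwartz et al. (2010), Wang, Lei, and Fienberg (2016, Corollary 9) show that a private rule that nearly optimizes the sample fit also nearly optimizes the population fit. Their bound has an extra error that vanishes only when the privacy parameter does. For Bayes rule the available privacy parameter is a constant, possibly a large one. Our Lemma 1 handles that case.

## 2. Setup

Outcomes lie in a measurable space $Y$, and $\mu_0$ is a prior on a measurable space $\Theta$. The agent believes that, given $\theta$, outcomes are i.i.d. with density $p_\theta$. We assume that $p_\theta(y)$ is jointly measurable and that $\sup_\theta p_\theta(y)<\infty$ for each $y$.

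Let $P$ be the set of finitely supported distributions on $Y$, and let
$$L(f,\theta)=\sum_y f(y)\log p_\theta(y).$$
Let $P^\Theta$ consist of the $f\in P$ with $L(f,\theta)>-\infty$ for some $\theta$. For these $f$, we assume that $\{\theta:L(f,\theta)>-\infty\}$ has positive prior probability. Define
$$D_f(\theta)=\sup_{\theta'}L(f,\theta')-L(f,\theta),\qquad M_\varepsilon(f)=\{\theta:D_f(\theta)\le\varepsilon\}.$$
When $Y$ is finite and $\Theta\subseteq\Delta(Y)$ is the support of the prior, our assumptions hold automatically, and $M_\varepsilon(f)$ is the set of $\varepsilon$-minimizers of the Kullback–Leibler (KL) divergence used by FLS.

A data set $y^t=(y_1,\dots,y_t)$ has empirical distribution $f_t$. We only consider data sets with $f_t\in P^\Theta$. The posterior is then
$$d\mu_t\propto\exp(-tD_{f_t})\,d\mu_0 .$$
The worst-case prior and posterior probabilities of the approximate maximizers are
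$$\psi(\varepsilon)=\inf_{f\in P^\Theta}\mu_0(M_\varepsilon(f)),\qquad m_t(\varepsilon)=\inf_{y^t}\mu_t(M_\varepsilon(f_t)).$$
Throughout, $\|p-q\|=\sup_E|p(E)-q(E)|$ is the total variation distance.

## 3. The priors whose posteriors concentrate

For finite $Y$, a prior with support $\Theta$ is *$\phi$ positive on $\Theta$* if every total variation ball of radius $a>0$ centered in $\Theta$ has probability at least $\phi(a)>0$.

**Theorem A** (FLS, Theorem 1). *Let $Y$ be finite. Given $\Theta$, $\phi$, and $\alpha,\varepsilon\in(0,1)$, there is $A>0$ such that each prior that is $\phi$ positive on $\Theta$ satisfies*
$$\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge A\exp(\alpha\varepsilon t)\tag{1}$$
*at every $t$ and every data set.*

We replace $\phi$ positivity by a condition that does not refer to a metric.

**Definition 1** (Controlled growth). The prior has *controlled growth at* $\varepsilon>0$, with constants $C\ge1$ and $s\ge0$, if
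$$\mu_0(M_r(f))\le Ce^{sr}\mu_0(M_\varepsilon(f))\qquad\text{for all }r\ge0,\ f\in P^\Theta .$$
It has *controlled growth* if such constants exist for each $\varepsilon>0$.

If $\psi(\varepsilon)>0$, growth is controlled at $\varepsilon$ with $(C,s)=(1/\psi(\varepsilon),0)$.

**Definition 2** (Boundedness). Let $B>0$, and suppose all densities are strictly positive. The model is *$B$-bounded* if $p_\theta(y)\le e^Bp_{\theta'}(y)$ for all $\theta,\theta',y$. A distribution $f\in P$ is *$B$-narrow* if there are measurable real functions $\ell,w,b$ such that
$$\log p_\theta(y)=\ell(\theta)+w(\theta,y)+b(y),\qquad 0\le w(\theta,y)\le B,\tag{2}$$
for all $\theta\in\Theta$ and $y\in\operatorname{supp}f$. The model is *locally $B$-bounded* if for each $f\in P$ some $B$-narrow $f'$ has $D_{f'}=D_f$.

In a $B$-bounded model every $f$ is $B$-narrow, with $\ell=0$. In a possibly curved exponential family, $D_f$ depends only on the mean of the sufficient statistic. If the statistic has convex range, $f'$ can be a point mass, so the family is locally $B$-bounded for every $B>0$. If the range is $\mathbb N^d$ and the natural parameter is bounded, the family is locally bounded because $f'$ can be supported on the corners of a unit cube.

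**Theorem 1.**

(i) *In any model, if the prior has controlled growth at $\delta$ with constants $(C,s)$, then for all $\varepsilon>\delta$, all $t>s$, and every data set,*
$$\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge\frac{1-s/t}{Ce^{s\varepsilon}}\exp\big((\varepsilon-\delta)t\big).$$

(ii) *Suppose the model is locally $B$-bounded and the prior does not have controlled growth at $\varepsilon$. For every $\delta\in(0,e^{-B}\varepsilon)$ there is $c>0$, depending only on $(B,\delta,\varepsilon)$, such that*
$$m_t(\delta)<\exp(-ct)\qquad\text{for all but finitely many }t.$$

(iii) *For each $B>0$, part (ii) becomes false if $e^{-B}$ is replaced by any larger number, even among $B$-bounded models.*

The next example shows that $\phi$ positivity is not enough once $Y$ is infinite, even if the support is compact and signals are boundedly informative. We also use it to prove (iii).

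**Example 1.** Let $Y=\{0,1,2,\dots\}$ and $\Theta=\{0,1\}^{\mathbb N}$. Fix $\xi\in(0,B]$, let
$$p_\theta(n)=(1-e^{-\xi})\,2^{-n}e^{-B\theta_n}\qquad(n\ge1),$$
and give the remaining probability to $0$. Since $p_\theta(0)\in[e^{-\xi},1]$, the model is $B$-bounded. Under the prior, the $\theta_n$ are i.i.d. with mean $q\in(0,1)$.

The map $\theta\mapsto p_\theta$ is continuous from the product topology to total variation, and every cylinder has positive probability. So the induced prior is $\phi$ positive on a compact set, for some $\phi$. However, if $f$ is uniform on $\{1,\dots,N\}$, then $D_f(\theta)=\frac BN\sum_{n\le N}\theta_n$. For $\varepsilon<Bq$, the law of large numbers gives $\mu_0(M_\varepsilon(f))\to0$ as $N\to\infty$, while $M_B(f)=\Theta$. Thus growth is not controlled at any $\varepsilon<Bq$. ◊

### 3.1 *Proof sketch of Theorem 1*

Complete proofs are in the Appendix. Part (i) is an integration by parts. For part (ii), fix a $B$-narrow $f$ with support $S$, and draw outcomes i.i.d. from $f$. Let
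$$h(k)=\mathbb E\sup_\theta L(f_k,\theta)-\sup_\theta L(f,\theta)$$
be the expected overfit with $k$ observations. It lies in $[0,B]$, but in a rich model it need not vanish uniformly in $f$.

A *rule* assigns to each $y^t\in S^t$ a strictly positive probability density $\nu(\cdot\mid y^t)$ with respect to $\mu_0$, symmetrically in $y_1,\dots,y_t$. For $0<\eta<1\le\Lambda$, the rule is *$(\eta,\Lambda)$-stable* if
$$\eta\le\frac{\nu(\theta\mid y^{t-1},y)}{\sum_{y'}f(y')\,\nu(\theta\mid y^{t-1},y')}\le\Lambda\qquad\text{for all }\theta,\ y^{t-1}\in S^{t-1},\ y\in S.$$

**Lemma 1.** *Let $f$ be $B$-narrow. Draw $y^t$ i.i.d. from $f$, and then draw $\theta$ from an $(\eta,\Lambda)$-stable rule. Let $U=\mathbb ED_{f_t}(\theta)$, $G=\mathbb ED_f(\theta)$, and $\Gamma=\log(1+\Lambda/(1-\eta))$. If $U<\infty$ and $1\le k\le t/2$, then*
$$\eta G+h(t)\le U+(1-\eta)h(k)+B\sqrt{\Gamma k/t}.\tag{3}$$

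Conditional on $\theta$ and the earlier outcomes, each outcome can be viewed as a fresh draw from $f$ with probability $\eta$, and a draw from a residual distribution otherwise. On fresh draws $\theta$ loses $G$. So if $\theta$ fits the whole sample well, it must fit the residual draws especially well. But when $k\ll t$, the first $k$ residual draws look nearly i.i.d. to an observer who does not see $\theta$. No parameter can overfit them by much more than $h(k)$.

The decomposition is the splitting device of Nummelin (1978). The near independence uses an argument of the kind found in information-theoretic proofs of de Finetti's theorem, such as Gavalakis and Kontoyiannis (2021).

Because $h$ is bounded, a long list of widely spaced sample sizes contains neighbors $k\ll t$ with $h(k)-h(t)$ small. At such a pair, (3) bounds $G$ by roughly $U/\eta$. We apply this to a modified posterior. Raising the likelihood to a power slightly above one turns a subexponentially small posterior probability into a bound on $U$. Padding the sample with a geometric number of extra draws brings $\eta$ close to $e^{-B}$. It follows that finitely many sample sizes suffice to certify controlled growth.

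**Lemma 2.** *Let $0<\delta<e^{-B}\varepsilon$. There are $c,K_0>0$ and integers $J\ge1$ and $\rho\ge2$, depending only on $(B,\delta,\varepsilon)$, with the following property. Suppose the model is locally $B$-bounded, $t_0=1$, and*
$$t_j\ge\rho\,t_{j-1},\qquad m_{t_j}(\delta)\ge e^{-ct_j}\qquad(j=1,\dots,J).$$
*Then $\mu_0(M_r(f))\le e^{K_0t_J(1+r)}\mu_0(M_\varepsilon(f))$ for all $r\ge0$ and $f\in P$.*

### 3.2 *Implications of Theorem 1*

**Corollary 1.** *In a model that is locally $B$-bounded for some $B$, the following are equivalent.*

(a) *The prior has controlled growth.*

(b) *For all $\alpha\in(0,1)$ and $\varepsilon>0$, there are $A>0$ and $T$ such that (1) holds for all $t\ge T$ and all data sets.*

(c) *$m_t(\varepsilon)\to1$ for every $\varepsilon>0$.*

(d) *$\limsup_t t^{-1}\log m_t(\varepsilon)=0$ for every $\varepsilon>0$.*

*The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) hold in every model.*

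*Proof.* For (a) ⇒ (b), use Theorem 1(i) with $\delta=(1-\alpha)\varepsilon$ and $T>2s$. The next two implications are immediate, and Theorem 1(ii) gives (d) ⇒ (a). □

When $\psi((1-\alpha)\varepsilon)>0$, we can take $s=0$ in Theorem 1(i). Then (1) holds for every $t\ge1$ with
$$A=\psi((1-\alpha)\varepsilon).\tag{4}$$
Theorem A therefore follows from the next result.

**Proposition 1.** *Let $Y$ be finite, $\Theta\subseteq\Delta(Y)$ be compact, and $\delta>0$. There is a finite $F\subseteq\Theta$ such that each $p\in\Theta$ satisfies $p\le e^{\delta/2}q$ coordinatewise for some $q\in F$. If $\underline q$ is the least nonzero coordinate of an element of $F$, then every prior that is $\phi$ positive on $\Theta$ has*
$$\psi(\delta)\ge\phi\big((1-e^{-\delta/2})\,\underline q\big).$$

Sets such as $F$ are known as approximate Pareto sets or ratio covers (Papadimitriou and Yannakakis (2000), Compton et al. (2026)). The proofs of Proposition 1 and Theorem 1(i) apply unchanged to transition matrices, with transitions in place of outcomes. So the common-support assumption in FLS's Markov result, their Theorem 3, can be dropped.

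The constant (4) has a matching upper bound.

**Proposition 2.** *Let $0<\delta<e^{-B}\varepsilon$ and $\alpha\in(0,1)$. In a $B$-bounded model, let $A^*$ be the largest $A\in[0,1]$ for which (1) holds at tolerance $\delta$ for all $t$ and all data sets. Then*
$$\psi((1-\alpha)\delta)\le A^*\le2\,\psi(\varepsilon)^{1/K},$$
*where $K$ depends only on $(B,\delta,\varepsilon)$, and not on $Y$, $\Theta$, or the prior.*

## 4. Bounded likelihood ratios

In a $B$-bounded model, the definitions of Section 2 extend to any distribution $p^*$ on $Y$ by setting $D_{p^*}(\theta)=\sup_{\theta'}\int\log(p_{\theta'}/p_\theta)\,dp^*$. Let $\mathbb E_{p^*}$ denote expectation under i.i.d. sampling from $p^*$.

**Theorem 2.** *In a $B$-bounded model, the following are equivalent.*

(a) *$\psi(\varepsilon)>0$ for every $\varepsilon>0$.*

(b) *For all $\alpha\in(0,1)$ and $\varepsilon>0$, there is $A>0$ such that (1) holds for all $t\ge1$ and all data sets.*

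(c) *Along each infinite sequence of outcomes, $\mu_t(M_\varepsilon(f_t))\to1$ for every $\varepsilon>0$.*

(d) *$\sup_{p^*}\mathbb E_{p^*}[1-\mu_t(M_\varepsilon(p^*))]\to0$ for every $\varepsilon>0$.*

(e) *For every $\varepsilon>0$ there is $C$ such that, for each $\theta$, some probability measure $\nu\le C\mu_0$ satisfies*
$$\int\log p_{\theta'}(y)\,d\nu(\theta')\ge\log p_\theta(y)-\varepsilon\qquad\text{for all }y\in Y.$$

*When these hold, the convergence in (d) is exponential.*

Statement (d) is a version of Berk's conclusion that is uniform over all true distributions. Statement (e) is the analog of $\phi$ positivity, in that it is checked parameter by parameter and does not mention empirical distributions. The prior need not put uniformly positive weight on parameters whose log-density is close to that of $\theta$. It only needs enough weight on a collection that does almost as well as $\theta$, on average, at each outcome.

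For instance, modify Example 1 by first drawing $q$ uniformly from $(0,1)$. Given $\theta$, let $\nu$ be the prior conditioned on $q\le\varepsilon/B$ and on agreement with $\theta$ in the first $n$ coordinates. If $n$ is large enough, independently of $\theta$, this verifies (e). Beliefs thus concentrate on every path, although the log-densities are not totally bounded in the supremum norm.

## 5. Unbounded likelihood ratios

FLS (Section 6) argue informally that pathwise concentration requires compact support. Because controlled growth involves only ratios of prior masses, it does not.

**Example 2** *(Normal location).* Let $Y=\Theta=\mathbb R$, and let $p_\theta$ be normal with mean $\theta$ and variance $1$. Then $M_r(f)$ is the interval of radius $\sqrt{2r}$ around the mean of $f$. Suppose the log prior density is Lipschitz with constant $a$, as for the Laplace and Student priors whose robustness is studied by Pericchi and Smith (1992). Then
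$$\frac{\mu_0(M_r(f))}{\mu_0(M_\varepsilon(f))}\le\sqrt{r/\varepsilon}\,\exp\big(a\sqrt{2r}+a\sqrt{2\varepsilon}\big).$$
Growth is controlled with $s=1/2$, so (1) holds for all $t\ge1$ with a suitable $A$. ◊

FLS's counterexample, their Example 6, uses the geometric model. Corollary 1's boundedness assumption fails there, but controlled growth is still the right condition.

**Proposition 3.** *Let $Y=\{1,2,\dots\}$, $\Theta=(0,1]$, and $p_\theta(y)=\theta(1-\theta)^{y-1}$, and let the prior have full support. Write $\omega(v,a)=\mu_0(\{\theta:|v+\log\theta|\le a\})$. Each of statements (a), (b), and (c) of Corollary 1 is equivalent to*
$$\sup_{v\ge0}\frac{\omega(v,2a)}{\omega(v,a)}<\infty\qquad\text{for every }a>0.\tag{5}$$

Every Beta prior satisfies (5). A prior whose distribution function equals $e^{-1/\theta}$ near zero does not.

In general, however, necessity does require a restriction on likelihood ratios.

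**Example 3** *(Concentration without controlled growth).* Outcomes are $(k,0)$ and $(k,1)$ for $k\ge1$. Parameters are $(k,q)$ with $q\in\{0,4^{-k},1/2\}$. The parameter $(k,q)$ gives probability $q$ to $(k,1)$ and $1-q$ to $(k,0)$. Each block $k$ has positive prior probability, divided among its three parameters in the proportions $1:1/k:1$.

A data set lies in a single block. Let $x$ be the frequency of $(k,1)$. If $x=0$, then $q=0$ maximizes the likelihood. If $x\ge1/(2k)$, then $q=1/2$ does. Otherwise $t>2k$. In each case some maximizer has relative weight at least $1/t$, and the other two parameters have total relative weight at most $2$. So the odds in (1) are at least $e^{\varepsilon t}/(2t)$, and (1) holds for all $t$ with a suitable $A$.

Now fix $k\ge2$ and take $f$ with $x>0$ sufficiently small. Then $q=4^{-k}$ is the maximizer, and $D_f(k,1/2)$ is close to $\log(2(1-4^{-k}))\in(1/2,1)$. Thus $\mu_0(M_1(f))/\mu_0(M_{1/2}(f))=k+1$, so growth is not controlled at $1/2$. ◊

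## 6. Conclusion

In locally bounded models, one condition on the prior decides whether beliefs concentrate uniformly over sample paths, and both success and failure occur at exponential speed. Outside this class the condition remains sufficient. Example 3 shows that it can stop being necessary when rare outcomes are arbitrarily informative, and we have not characterized concentration for all such models. Our converse also relies on the freedom to reorder observations, so it does not cover subjectively Markovian environments.

## Appendix

We use the following fact twice. If $g$ is real valued and bounded above, and $\nu$ is the probability measure with $d\nu\propto e^g\,d\mu$ for a probability measure $\mu$, then nonnegativity of $\mathrm{KL}(\nu\|\mu)$ gives
$$\int g\,d\nu\ge\log\int e^g\,d\mu.\tag{6}$$

### A.1 *Proof of Lemma 1*

With $w$ as in (2), let $\bar w(\theta)=\sum_yf(y)w(\theta,y)$, and define
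$$a(\theta,y)=w(\theta,y)-\bar w(\theta)-D_f(\theta),\qquad V(y^k)=\sup_\theta\frac1k\sum_{i=1}^ka(\theta,y_i).$$
By (2), $D_f+\ell+\bar w$ is constant. Hence $a(\theta,y)-\log p_\theta(y)$ does not depend on $\theta$. Also $\sum_yf(y)a(\theta,y)=-D_f(\theta)$. It follows that
$$h(k)=\mathbb EV(y^k),\qquad D_{f_t}(\theta)=V(y^t)-\frac1t\sum_{i=1}^ta(\theta,y_i).\tag{7}$$
Since $|a+D_f|\le B$ and $\inf_\theta D_f=0$, we have $|V|\le B$, $0\le h\le B$, and $|D_{f_t}-D_f|\le2B$. In particular $G<\infty$. Changing one argument of $V(y^k)$ changes its value by at most $B/k$.

*Step 1: Residual draws.* For $i\le k$, let $Q_i$ be the conditional law of $y_i$ given $(\theta,y^{i-1})$. By symmetry, stability holds in the $i$th coordinate. Clearing the denominator and averaging over $y_{i+1},\dots,y_t$ under $f$ gives $\eta f\le Q_i\le\Lambda f$. Thus
$$R_i=\frac{Q_i-\eta f}{1-\eta}$$
is a probability distribution on $S$. Given $(\theta,y^t)$, draw $z_1,\dots,z_k$ independently, with
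$$\mathbb P(z_i=z\mid\theta,y^t)=R_i(z)\,\frac{(1-\eta)\mathbf 1\{z=y_i\}+\eta f(y_i)}{Q_i(y_i)}.\tag{8}$$
These probabilities sum to one and depend only on $(\theta,y^i)$. So $z^{i-1}$ and $(y_i,\dots,y_t)$ are independent given $(\theta,y^{i-1})$.

Write $H_i=(y^{i-1},z^{i-1})$. Given $(\theta,H_i)$, the law of $y_i$ is therefore $Q_i$, and by (8) the law of $z_i$ is $R_i$. Consequently
$$\mathbb Ea(\theta,y_i)=(1-\eta)\,\mathbb Ea(\theta,z_i)-\eta G.$$
By symmetry and (7), the left side is $h(t)-U$. Averaging over $i\le k$ gives
$$h(t)-U+\eta G\le(1-\eta)\,\mathbb EV(z^k).\tag{9}$$

*Step 2: Near independence.* Let $\bar Q_i$ and $\bar R_i$ be the laws of $y_i$ and $z_i$ given $H_i$ alone, so that
$$\bar Q_i-f=(1-\eta)(\bar R_i-f).$$
Let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information. All its arguments below take finitely many values. Since $y_i$ is independent of $y^{i-1}$,
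$$\mathbb E\,\mathrm{KL}(\bar Q_i\|f)=I(y_i;z^{i-1}\mid y^{i-1}).$$
By symmetry of the rule, $(H_i,y_j)$ has the same law for every $j\ge i$. Moreover, $y_i,\dots,y_t$ are independent given $y^{i-1}$. Subadditivity of conditional entropy then yields
$$(t-i+1)\,\mathbb E\,\mathrm{KL}(\bar Q_i\|f)\le I(y_i,\dots,y_t;z^{i-1}\mid y^{i-1}).\tag{10}$$

To bound the right side, note from (8) that
$$\mathbb P(z_j=z\mid\theta,y^t)\le\mathbf 1\{z=y_j\}+\frac{\Lambda f(z)}{1-\eta}=:e^\Gamma g(z\mid y_j),$$
where $g(\cdot\mid y_j)$ is a probability distribution. Multiplying over $j<i$ and integrating out $\theta$ gives
$$\mathbb P(z^{i-1}\mid y^t)\le e^{(i-1)\Gamma}\prod_{j<i}g(z_j\mid y_j).$$
The product is a distribution for $z^{i-1}$ that depends only on $y^{i-1}$. By nonnegativity of the KL divergence, the right side of (10) is at most
$$\mathbb E\log\frac{\mathbb P(z^{i-1}\mid y^t)}{\prod_{j<i}g(z_j\mid y_j)}\le(i-1)\Gamma.$$
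As $i\le k\le t/2$, we get $\mathbb E\,\mathrm{KL}(\bar Q_i\|f)\le2\Gamma k/t$. Pinsker's inequality, $\|p-q\|^2\le\mathrm{KL}(p\|q)/2$, and Jensen's inequality now give
$$(1-\eta)\,\mathbb E\|\bar R_i-f\|\le\sqrt{\Gamma k/t}.\tag{11}$$

*Step 3: Replacement.* Let $u_1,\dots,u_k$ be i.i.d. from $f$ and independent of everything else. Conditioning on $H_i$ and $u_{i+1},\dots,u_k$ shows that
$$\mathbb EV(z^i,u_{i+1},\dots,u_k)-\mathbb EV(z^{i-1},u_i,\dots,u_k)\le\frac Bk\,\mathbb E\|\bar R_i-f\|.$$
Summing over $i$ and using (11),
$$(1-\eta)\,\mathbb EV(z^k)\le(1-\eta)h(k)+B\sqrt{\Gamma k/t}.$$
Together with (9), this proves (3). □

### A.2 *Proof of Lemma 2*

*Step 1: Constants.* Choose $\gamma\in(0,1)$ so small that, with $\beta=1+\gamma$ and $\eta=(1-\gamma)e^{-\beta B}$,
$$\kappa:=1-\frac{\delta+4\gamma}{\eta\varepsilon}>0.$$
This is possible because $\delta<e^{-B}\varepsilon$. Let $c=\gamma^2$, $J=\lceil B/\gamma\rceil$, and $\Lambda=e^{2\beta B}$, and define $\Gamma$ as in Lemma 1. Choose an integer $\rho\ge2$ with
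$$B\sqrt{\Gamma/\rho}\le\gamma,\qquad\frac{\beta B}{\gamma^2\rho}\le\gamma,\qquad(1-\gamma)^\rho\le\frac\kappa2.$$

Fix $f\in P$. The conclusion depends on $f$ only through $D_f$, so we may assume $f$ is $B$-narrow, with support $S$. Since $0\le h\le B$, some $j\le J$ has $h(t_{j-1})-h(t_j)\le\gamma$. Put $k=t_{j-1}$ and $t=t_j$. Then $t\ge\rho k\ge\rho$.

*Step 2: A stable rule.* For a finite list $v=(v_1,\dots,v_n)$ in $S$, let $\pi(\cdot\mid v)$ be the probability density with respect to $\mu_0$ proportional to
$$\exp\Big(\beta t\,\ell(\theta)+\beta\sum_{i=1}^nw(\theta,v_i)\Big).\tag{12}$$
The coefficient of $\ell$ does not vary with the length of the list. The density exists because $\sup_\theta p_\theta(y)<\infty$ makes $\ell$ bounded above. Adding one element to the list multiplies $\pi(\theta\mid v)$ by a factor in $[e^{-\beta B},e^{\beta B}]$.

Independently of $y^t$, draw $N$ with $\mathbb P(N=n)=\gamma(1-\gamma)^n$ for $n\ge0$, and let $u$ be a list of $N$ independent draws from $f$. Define the rule
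$$\nu(\theta\mid y^t)=\mathbb E_u\,\pi(\theta\mid y^t,u).$$
Fix $\theta$ and $y^{t-1}$. Write $\sigma=\mathbb E_u\,\pi(\theta\mid y^{t-1},u)$ and $\bar\nu=\sum_yf(y)\nu(\theta\mid y^{t-1},y)$. For each $y\in S$,
$$e^{-\beta B}\sigma\le\nu(\theta\mid y^{t-1},y)\le e^{\beta B}\sigma,$$
and in particular $\sigma\le e^{\beta B}\bar\nu$. Since the geometric distribution is memoryless,
$$\sigma=\gamma\,\pi(\theta\mid y^{t-1})+(1-\gamma)\bar\nu\ge(1-\gamma)\bar\nu.$$
So the rule is $(\eta,\Lambda)$-stable.

*Step 3: Fit to the sample.* Relative to $\mu_t$, the measure $\pi(\cdot\mid y^t,u)$ has density proportional to $e^g$, where
$$g(\theta)=-\gamma tD_{f_t}(\theta)+\beta\sum_{i=1}^Nw(\theta,u_i).$$
The second term lies in $[0,\beta BN]$. Hence $\int e^g\,d\mu_t\ge e^{-\gamma t\delta}m_t(\delta)\ge e^{-\gamma t(\delta+\gamma)}$. By (6), the mean of $D_{f_t}$ under $\pi(\cdot\mid y^t,u)$ is at most $\delta+\gamma+\beta BN/(\gamma t)$. Since $\mathbb EN\le1/\gamma$ and $t\ge\rho$, we obtain $U\le\delta+2\gamma$.

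*Step 4: Prior mass.* Lemma 1 and $h(k)\ge0$ give
$$\eta G\le U+h(k)-h(t)+\gamma\le\delta+4\gamma.$$
By Markov's inequality, $\theta\in M_\varepsilon(f)$ with probability at least $\kappa$. Also $\mathbb P(N>t)\le\kappa/2$. So there is a list $v$ of length at most $2t$ such that $\pi(\cdot\mid v)$ gives $M_\varepsilon(f)$ probability at least $\kappa/2$.

Recall that $\ell=-D_f-\bar w$ up to a constant. For this $v$, the exponent in (12) is thus, up to a constant, $-\beta tD_f$ plus a term in $[-\beta Bt,2\beta Bt]$. Restricting the normalizing integral to $M_r(f)$ gives
$$\frac\kappa2\,e^{-\beta t(r+B)}\mu_0(M_r(f))\le e^{2\beta Bt}\mu_0(M_\varepsilon(f)).$$
Since $t\le t_J$, the lemma holds with $K_0=\log(2/\kappa)+\beta(3B+1)$. □

### A.3 *Proof of Theorem 1*

*Part (i).* Suppress $f_t$ from the notation. Since $\mu_0(M_r)>0$ for large $r$, controlled growth gives $\mu_0(M_\delta)>0$. We have
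$$\int_{M_\varepsilon}e^{-tD}\,d\mu_0\ge e^{-\delta t}\mu_0(M_\delta).$$
By Fubini's theorem,
$$\int_{\Theta\setminus M_\varepsilon}e^{-tD}\,d\mu_0=\int_\varepsilon^\infty te^{-tr}\mu_0(\varepsilon<D\le r)\,dr\le C\mu_0(M_\delta)\,\frac{t}{t-s}\,e^{-(t-s)\varepsilon}.$$
Taking the ratio proves (i).

*Part (ii).* Take $c$ from Lemma 2. If $m_t(\delta)\ge e^{-ct}$ for infinitely many $t$, we can choose $t_1,\dots,t_J$ among them as that lemma requires. Growth is then controlled at $\varepsilon$, a contradiction.

*Part (iii).* Let $\chi>e^{-B}$. In Example 1, choose $q,\tau\in(0,1)$ so small that
$$\delta_0:=\frac{Bq\,e^{-(1-\tau)B}}{1-q}<\chi Bq.$$
Choose $\varepsilon<Bq$ and $\delta$ with $\delta_0<\delta<\chi\varepsilon$. Then choose $\xi\in(0,B]$ so small that
$$c':=\tau(\delta-\delta_0-\xi)-\xi>0.$$
Growth is not controlled at $\varepsilon$. We show that nevertheless $m_t(\delta)\to1$.

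Consider a data set in which outcome $n$ occurs $k_n$ times, and let $X(\theta)=B\sum_{n\ge1}k_n\theta_n$. Let $\tilde\mu$ be the probability measure with $d\tilde\mu\propto e^{-X}d\mu_0$. Because $p_\theta(0)\in[e^{-\xi},1]$,
$$tD_{f_t}\le X+\xi t\qquad\text{and}\qquad\mu_t\le e^{\xi t}\tilde\mu.$$
Under $\tilde\mu$ the $\theta_n$ are independent, with means $q_n\le qe^{-Bk_n}/(1-q)$. Using $1+x\le e^x$ and $e^x-1\le xe^x$,
$$\log\int e^{\tau X}d\tilde\mu\le\sum_{n\ge1}q_n\big(e^{\tau Bk_n}-1\big)\le\frac{\tau Bq}{1-q}\sum_{n\ge1}k_ne^{-(1-\tau)Bk_n}\le\tau\delta_0t.$$
The last step uses the fact that each nonzero $k_n$ is at least $1$. By Markov's inequality,
$$1-\mu_t(M_\delta(f_t))\le e^{\xi t}\,\tilde\mu\big(X>(\delta-\xi)t\big)\le e^{-c't}.\qquad\square$$

### A.4 *Proof of Proposition 1*

Dickson's (1913) lemma states that every set of nonnegative integer vectors of a fixed length has a finite subset such that each vector in the set is coordinatewise at least as large as one in the subset. For each of the finitely many possible supports, apply it to the vectors
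$$\big(\lfloor-(2/\delta)\log p(y)\rfloor\big)_{y\in\operatorname{supp}p}$$
of the $p\in\Theta$ with that support. Let $F$ contain one distribution for each selected vector. If the vector of $q$ is at most that of $p$, then $p\le e^{\delta/2}q$, so $F$ has the stated property.

Given $f\in P^\Theta$, let $p$ maximize the upper semicontinuous function $L(f,\cdot)$ on $\Theta$, and take $q\in F$ with $p\le e^{\delta/2}q$. Any $p'\in\Theta$ with $\|p'-q\|\le(1-e^{-\delta/2})\underline q$ satisfies $p'\ge e^{-\delta/2}q\ge e^{-\delta}p$, and so lies in $M_\delta(f)$. The bound follows from $\phi$ positivity. □

### A.5 *Proof of Proposition 2*

The lower bound is (4). For the upper bound, suppose $A^*>0$ and take the constants of Lemma 2. Then $m_t(\delta)\ge A^*/2\ge e^{-ct}$ for all $t\ge T:=\lceil c^{-1}\log(2/A^*)\rceil$.

Apply Lemma 2 with $t_j=\rho^jT$ for $j\ge1$, and with $r=B$. Since $M_B(f)=\Theta$,
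$$\log\frac1{\psi(\varepsilon)}\le K_0(1+B)\rho^JT\le K_0(1+B)\rho^J\Big(\frac1c+\frac1{\log2}\Big)\log\frac2{A^*}.$$
Let $K$ be the coefficient of $\log(2/A^*)$. □

### A.6 *Proof of Theorem 2*

Since $M_B(f)=\Theta$, growth is controlled at $\varepsilon$ exactly when $\psi(\varepsilon)>0$. The implication (a) ⇒ (b) is (4), and (b) ⇒ (c) is immediate.

*(c) ⇒ (a).* Suppose (a) fails. By Theorem 1(ii), there are $\delta,c>0$ such that for each large $t$ some block of $t$ outcomes has $\mu_t(M_\delta(f_t))<e^{-ct}$.

Append such a block to an arbitrary history of length $n$, and let $f'$ and $\mu'$ be the empirical distribution and posterior for the combined data. Boundedness gives
$$(n+t)D_{f'}\ge tD_{f_t}-nB\qquad\text{and}\qquad\mu'\le e^{nB}\mu_t.$$
For $t$ large relative to $n$, we therefore have $M_{\delta/2}(f')\subseteq M_\delta(f_t)$ and $\mu'(M_{\delta/2}(f'))\le e^{nB-ct}\le1/2$. Repeating this step produces an infinite sequence that violates (c).

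*(d) ⇒ (a).* Choose $t$ at which the supremum in (d) is at most $1/2$. Since $\mu_t\le e^{Bt}\mu_0$, taking $p^*=f\in P$ gives $\psi(\varepsilon)\ge e^{-Bt}/2$.

*(a) ⇒ (d), with an exponential rate.* We first treat $p^*=f\in P$. For measurable $E\subseteq\Theta$ and $\lambda\ge0$, consider the rule
$$d\nu\propto\exp(-tD_{f_t}+\lambda t\mathbf 1_E)\,d\mu_0.$$
Replacing one outcome changes the exponent by a function of $\theta$ whose range lies in an interval of length $2B$. So the rule is $(\eta,1/\eta)$-stable with $\eta=e^{-2B}$. For each $\delta>0$, (6) gives $U\le\lambda+\delta+t^{-1}\log(1/\psi(\delta))$. Let $\bar h(k)$ be the supremum of $h(k)$ over $f\in P$. For $k\le t/2$, Lemma 1 gives
$$\eta G+h(t)\le\lambda+\delta+(1-\eta)\bar h(k)+\frac{\log(1/\psi(\delta))}t+B\sqrt{\Gamma k/t}.\tag{13}$$

Set $\lambda=0$, drop $\eta G$, and take the supremum over $f$. Letting $t\to\infty$ and then $\delta\to0$ yields $\limsup_t\bar h(t)\le(1-\eta)\bar h(k)$ for every $k$. As $0\le\bar h\le B$, this forces $\bar h(t)\to0$.

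Now take $E=\Theta\setminus M_\varepsilon(f)$, which we may assume has positive prior probability. Set $\lambda=\delta=\eta\varepsilon/16$, and fix $k$ with $\bar h(k)\le\lambda$. For all $t$ beyond a threshold independent of $f$, (13) gives $\eta G\le4\lambda$. Hence $\mathbb E\nu(E)\le G/\varepsilon\le1/4$. With probability at least $1/2$ we then have $\nu(E)\le1/2$, which is the same as
$$X:=\log\frac{\mu_t(E)}{1-\mu_t(E)}\le-\lambda t.$$

Replacing one outcome changes $X$ by at most $2B$. For such a function of $t$ independent variables, McDiarmid's (1989) inequality says that each of the events $X-\mathbb EX\ge x$ and $X-\mathbb EX\le-x$ has probability at most $\exp(-x^2/(2B^2t))$ for $x>0$. Take $x=\lambda t/4$. Once this bound is below $1/2$, the lower-tail inequality forces $\mathbb EX\le-3\lambda t/4$. The upper-tail inequality then gives
$$\mathbb E_f[1-\mu_t(M_\varepsilon(f))]\le e^{-\lambda t/2}+e^{-\lambda^2t/(32B^2)}=:b_t\tag{14}$$
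for all large $t$, uniformly in $f\in P$.

For general $p^*$, fix such a $t$ and a parameter $\theta^\circ$. For any distribution $q$ on $Y$, let
$$E(q)=\Big\{\theta:\int\log(p_{\theta^\circ}/p_\theta)\,dq>\varepsilon\Big\}\subseteq\Theta\setminus M_\varepsilon(q).$$
Draw $y_1,y_2,\dots$ i.i.d. from $p^*$. Sampling $t$ indices uniformly with replacement from $\{1,\dots,n\}$ produces a conditionally i.i.d. sample from $f_n$, to which (14) applies. The indices are distinct with a probability $d_n$ that tends to one. By exchangeability,
$$d_n\,\mathbb E_{p^*}\mu_t(E(f_n))\le b_t,$$
where $\mu_t$ is the posterior given $y_1,\dots,y_t$.

By the strong law and Fubini's theorem, almost surely $\mu_0$-almost every $\theta\in E(p^*)$ belongs to $E(f_n)$ for all large $n$. Fatou's lemma gives $\mathbb E_{p^*}\mu_t(E(p^*))\le b_t$. Finally, let $\theta^\circ$ run through a sequence with $D_{p^*}(\theta^\circ)\downarrow0$. The sets $E(p^*)$ increase to $\Theta\setminus M_\varepsilon(p^*)$, so (14) holds for $p^*$ as well.

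*(a) ⇒ (e).* Let $C=1/\psi(\varepsilon)$. The set $\mathcal G$ of probability densities $g\le C$ is convex and weakly compact in $L^2(\mu_0)$. Fix $\theta$, and define the weakly continuous linear functionals
$$\Phi_y(g)=\int g(\theta')\log\frac{p_{\theta'}(y)}{p_\theta(y)}\,d\mu_0(\theta').$$
For each $f\in P$, the density of $\mu_0(\cdot\mid M_\varepsilon(f))$ lies in $\mathcal G$ and satisfies $\sum_yf(y)\Phi_y(g)\ge-\varepsilon$.

Let $S\subseteq Y$ be finite. The compact convex set $\{(\Phi_y(g))_{y\in S}:g\in\mathcal G\}$ meets $[-\varepsilon,\infty)^S$. Otherwise, strict separation would give an $f$ supported in $S$ with $\sum_yf(y)\Phi_y(g)<-\varepsilon$ for every $g\in\mathcal G$. So the weakly closed sets $\{g\in\mathcal G:\Phi_y(g)\ge-\varepsilon\}$ have the finite intersection property. Any $g$ in their intersection is the density of a suitable $\nu$.

*(e) ⇒ (a).* Given $f\in P$, choose $\theta\in M_\varepsilon(f)$ and the corresponding $\nu$. Averaging the inequality in (e) under $f$ gives $\int D_f\,d\nu\le2\varepsilon$. Thus $\nu(M_{4\varepsilon}(f))\ge1/2$, and $\psi(4\varepsilon)\ge1/(2C)$. □

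### A.7 *Proof of Proposition 3*

Let $f$ have mean $1/m$, and put $u=\log(\theta/m)$. The likelihood maximizer is $m$, and
$$D_f(\theta)=-u+\frac{1-m}m\log\frac{1-m}{1-\theta},$$
where the second term is zero if $m=1$. The inequalities $1-1/x\le\log x\le x-1$ give
$$\begin{aligned}
D_f(\theta)&\ge e^u-1-u\ge|u|-1&&\text{for all }\theta,\\
D_f(\theta)&\le|u|&&\text{if }\theta\le m,\\
D_f(\theta)&\le|u|+2e^u&&\text{if }\theta\le1/2.
\end{aligned}\tag{15}$$
From now on we describe sets of parameters in the coordinate $-\log\theta\ge0$. By the last sentence of Corollary 1, it suffices to prove (5) ⇒ (a) and (c) ⇒ (5).

*(5) ⇒ (a).* Let $a=\varepsilon/2$, and let $K\ge1$ be the supremum in (5). Then $\omega(v',a)\le K\omega(v'',a)$ whenever $v',v''\ge0$ and $|v'-v''|\le a$.

Put $v=-\log m$. By (15), $M_\varepsilon(f)$ contains $[v,v+2a]$, and $M_r(f)$ is contained in $[v-r-1,v+r+1]$. Let $n=\lceil(r+1)/a\rceil$. The intervals of radius $a$ centered at $\max\{0,v+ja\}$, $|j|\le n$, cover $M_r(f)$. Each center is within $(n+1)a$ of $v+a$. Hence
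$$\mu_0(M_r(f))\le(2n+1)K^{n+1}\mu_0(M_\varepsilon(f)),$$
and the factor is at most exponential in $r$.

*(c) ⇒ (5).* Given $a$, choose $\varepsilon$ so that $e^u-1-u\le\varepsilon$ implies $|u|\le a/2$. Choose $t$ with $m_t(\varepsilon)\ge1/2$. For every large $v$ there is an integer $y$ with $|\log y-v|\le a/2$.

For the data set $(y,\dots,y)$ and $v$ large, (15) gives
$$M_\varepsilon(f_t)\subseteq[v-a,v+a],\qquad[v-2a,v+2a]\subseteq M_r(f_t),$$
where $r=3a+2e^{3a}$. Therefore
$$\frac12\le\mu_t(M_\varepsilon(f_t))\le e^{rt}\,\frac{\omega(v,a)}{\omega(v,2a)}.$$
This bounds the ratio in (5) for large $v$. On a bounded range of $v$, full support keeps $\omega(v,a)$ bounded away from zero. □
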